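# The Value of Queue-Length Information in Dynamic Scheduling with Bayesian Learning of Rewards

Claude

*Autonomous unpublished manuscript*

When service rewards are known, a scheduler needs to know only which queues are nonempty. Li, Peng and Wu (2025) showed that when rewards must be learned, the Whittle index of a class grows with its queue length. We determine how much this dependence can be worth in their model: one preemptive server, $K$ classes, Poisson arrivals, exponential services, independent priors and discounted nonnegative rewards. A *depth-$b$ policy* sees queue lengths truncated at $b$, and may use memory, randomization and idling. For systems that start empty, the worst-case ratio of the optimal reward to the best depth-1 reward is $(1+o(1))\ln K/\ln\ln K$. More generally, the ratio is $(1+o(1))x/\ln x$ as $x=(\ln K)/b\to\infty$, and it is $1+\Theta(\sqrt x)$ for large $K$ and $\ln K\le b\le K^{1/10}$. If the initial backlog is arbitrary and unknown, the worst-case ratio at depth 1 is $\Theta(\sqrt K)$. Each lower bound is attained by the Whittle index policy with two-point priors. Each upper bound holds against all policies and for all priors with finite mean reward.

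*Key words:* Queueing Scheduling, Bayesian Learning, Whittle Index, Value of Information

## 1. Introduction

A service manager often knows that a class of customers is waiting without knowing how many are waiting. Requests may be held by an upstream office, or a buffer may report only that it is full. In the classical scheduling model this ignorance costs nothing, because the $r\mu$ rule is optimal and uses only the set of nonempty queues.

Li, Peng and Wu (2025), henceforth LPW, found that learning changes this picture. Serving one customer reveals something about the others in the same class, so exploration is more attractive when the queue is long. LPW derive a Whittle index that increases with queue length. They prove that it is optimal with one known and one unknown class, and they show numerically that it outperforms heuristics based on beliefs alone.

Their results leave open the size of the effect. A better policy that ignores queue lengths might close the gap, for instance by inferring them from elapsed time. A better policy that uses queue lengths might widen it. We compare the best policies of both kinds and obtain three results.

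First, for systems that start empty, the Whittle index policy can earn $(1-o(1))\ln K/\ln\ln K$ times as much as *every* policy that sees only which queues are nonempty. No policy can improve on this advantage, even in the leading constant (Theorem 1). The upper bound remains true with $K$ replaced by $\lceil1+\rho\rceil$, where $\rho$ is the offered load. From an empty start, a large advantage therefore requires both many classes and heavy overload.

Second, we find how far into each queue the manager must see. For systems that start empty, the worst-case loss vanishes as $K\to\infty$ if and only if $b/\ln K\to\infty$. For $\ln K\le b\le K^{1/10}$ we give its exact order (Theorem 2 and Corollary 1).

Third, if the manager also does not know the initial backlog, the worst-case factor at depth 1 is $\Theta(\sqrt K)$. The lower bound holds at arbitrarily light load (Theorem 3).

These results concern information rather than computation. The lower bounds need no complexity assumption, and we do not claim that the policies behind the upper bounds are efficiently computable.

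## 2. Literature Review

This paper draws on three lines of work: scheduling with learning, queueing control with limited information, and approximation of Bayesian bandits.

The optimality of static priorities with known parameters goes back to Cox and Smith (1961); see also Harrison (1975) and Buyukkoc et al. (1985). Krishnasamy et al. (2021) study regret when service rates are unknown. The closest work is LPW, who apply the restless bandit approach of Whittle (1988) to unknown rewards. We use their model and their index. They show that priority depends on queue length but do not bound the value of this dependence.

On limited information, Stahlbuhk et al. (2021) consider one queue served over channels with unknown rates. Policies that do not observe arrivals have logarithmic queue-length regret, while policies based on queue length have bounded regret. Xu and Zhong (2020) measure how noisy observations and limited memory shrink the capacity region of a processing network. Our restricted policies always see whether a queue is empty and have unlimited memory, so our bounds isolate the value of the count itself.

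For Bayesian bandits, Farias and Madan (2011) and Guha and Munagala (2013) relax a policy to a collection of single-arm policies and execute these in sequence. Lemma 6 adapts this method, including the truncation idea of Guha and Munagala, to arms fed by arrivals. Arms that are rarely valuable and are revealed by one play are a familiar source of examples; see Guha (2026). The expression $\ln K/\ln\ln K$ is the classical maximum load for balls in bins (Raab and Steger 1998), and our first lower bound uses the same tail estimate. The main work is to prove that adaptive learning and scheduling cannot extract more than this factor.

## 3. The Model

### 3.1 Multi-class Scheduling with Learning

We choose the time unit so that the discount rate is 1. Class $k\in\{1,\dots,K\}$ starts with $q_k$ customers. Further customers arrive in a Poisson process $A_k$ of rate $\lambda_k>0$, at times $S_{k,1}<S_{k,2}<\cdots$. We write $Y_k(t)=q_k+A_k(t)$. The service requirements $X_{k,n}$ are exponential with rate $\mu_k>0$. Service is preemptive and follows arrival order within a class. The load is $\rho=\sum_k\lambda_k/\mu_k$.

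The rewards $R_{k,1},R_{k,2},\ldots\ge0$ are i.i.d. given a parameter $\theta_k$ with a known prior. Each reward is collected and observed at the customer's departure. Let
$$\Theta_k=\mathbb E[R_{k,1}\mid\theta_k],\qquad m_k=\mathbb E\Theta_k\in(0,\infty).$$
Classes are independent. Within a class, the arrivals, the service requirements and the reward variables are independent. We do not require conjugate priors.

A policy is nonanticipating and may randomize or idle. Its action is right-continuous and switches finitely often in bounded intervals. Let $D_{k,n}$ be the departure time of the $n$th class-$k$ customer. Since $D_{k,n}$ does not depend on $R_{k,n},R_{k,n+1},\dots$, the value of a policy $\pi$ is
$$V^\pi(\boldsymbol q)=\mathbb E\sum_{k,n}R_{k,n}e^{-D_{k,n}}=\mathbb E\sum_k\Theta_k\sum_ne^{-D_{k,n}}.\tag{1}$$
The same replacement of $R_{k,n}$ by $\Theta_k$ is valid for any nonnegative weight determined without those rewards. Let $V(\boldsymbol q)=\sup_\pi V^\pi(\boldsymbol q)$.

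Up to a factor common to all classes, the index of a nonempty class in LPW, Equation (13), is
$$v=\sup_\tau\frac{\mathbb E[\text{discounted reward up to }\tau]}{\mathbb E[\text{discounted time up to }\tau]}.\tag{2}$$
Here the class is served without interruption. The supremum is over positive stopping times of the uniformized chain that do not exceed the busy period. An empty class has index 0. The Whittle index policy serves a class of highest index, and we denote its value by $V^W$.

We use two facts from LPW. The index is nondecreasing in queue length (their Lemma 2). The supremum is attained by stopping when the index first falls strictly below its initial value (their Corollary 1, from Gittins et al. 2011, Lemma 2.2).

### 3.2 Policies with Limited Queue-Length Information

Let $Q_k(t)$ be the number of class-$k$ customers present at time $t$.

**Definition 1.** *For an integer $b\ge1$, a policy has depth $b$ if it observes only the clock, its own actions and random seed, the service completions and rewards, and the paths of $\min\{Q_k(t),b\}$. It knows all rates and priors. Let $V_b(\boldsymbol 0)$ be the supremum of $V^\pi(\boldsymbol 0)$ over depth-$b$ policies.*

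Greedy scheduling and scheduling by the ordinary Gittins index have depth 1. So do Thompson sampling and $\epsilon$-greedy scheduling, provided they redraw only at events visible at depth 1.

Let $\pi^0$ be the depth-1 policy that gives preemptive priority in decreasing order of $m_k\mu_k$. We use the classical $r\mu$ rule in the following form.

**Lemma 1.** *For every $\boldsymbol q$, the policy $\pi^0$ is optimal among policies that observe all queue lengths but ignore the realized rewards.*

Thus any gap between $V$ and $V_b$ is caused by learning.

**Definition 2.** *For integers $N\ge2$ and $b\ge1$, let*
$$\Gamma(N,b)=\sup\frac{V(\boldsymbol 0)}{V_b(\boldsymbol 0)},\qquad x=\frac{\ln N}{b},$$
*where the supremum is over all systems with $\min\{K,1+\rho\}\le N$.*

The function $\Gamma$ is nondecreasing in $N$ and nonincreasing in $b$. All our lower bounds use $K=N$. The results therefore also describe the worst case over systems with exactly $K$ classes.

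## 4. The Value of Queue-Length Information

Section 4.1 constructs the systems used in all the lower bounds. Sections 4.2 and 4.3 treat small and large depths from an empty start. Section 4.4 treats an unknown backlog.

### 4.1 Systems in Which Long Queues Matter

**Definition 3.** *The system $\mathcal S(K,\lambda,\mu,p)$, with $0<p<1$, has $K$ classes with common rates $\lambda$ and $\mu$. Each class is independently good with probability $p$ and bad otherwise. Every customer of a good class pays $1/p$, and every customer of a bad class pays 0.*

This is the Bernoulli–Bernoulli model of LPW with $p_b=1$, $p_m=0$, $r_h=1/p$, $r_l=0$ and initial belief $p$. The first completion in a class *tests* it. When $p$ is small and service is fast, testing a class with $n$ customers is worth about $n+\lambda$. The scheduling problem is then to spend the available tests on long queues.

**Lemma 2.** *In $\mathcal S(K,\lambda,\mu,p)$, let the $q_k$ be i.i.d., possibly constant, and independent of everything else. For every interval $I$ and measurable $n:I\to\{1,2,\dots\}$,*
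$$\mathbb E V^W(\boldsymbol q)\ge(1-p)^{K-1}\mu\int_Ie^{-t}\,[1-\zeta(t)]^+\Big[n(t)+\lambda-\frac{(n(t)+\lambda)^2}{\mu}\Big]dt,$$
*where $\zeta(t)=(4+2\mu t)\big/\big(K\,\mathbb P(Y_1(t)\ge n(t))\big)$.*

A depth-$b$ policy can choose its tests using the times of the first $b$ arrivals in each class. The next lemma limits what this achieves.

**Lemma 3.** *In $\mathcal S(K,\lambda,\mu,p)$ the following hold.*

*(i) $V_b(\boldsymbol 0)\le\mu\big(2\lambda+\min\{b,\sqrt{2b(1+\ln K)}\}\big)$.*

*(ii) If the $q_k\ge1$ are i.i.d. and independent of everything else, every depth-1 policy satisfies $\mathbb E V^\pi(\boldsymbol q)\le\mu(2\lambda+\mathbb Eq_1)$.*

### 4.2 The Sharp Factor at Small Depth

For the upper bound, the manager simulates an unrestricted policy on a *shadow system*. In each class the first $b$ shadow arrivals are the real ones, and the later ones are invented. Real service follows shadow service until the shadow asks for a customer who is not present. That class is then abandoned in the real system.

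Formally, start empty and let $T_{k,n}=S_{k,n}$ for $n\le b$. Continue each sequence $T_{k,n}$ with fresh exponential gaps of rate $\lambda_k$. Run a policy $\pi$ on these arrivals, with the true service requirements and rewards. Let $t_{k,n}$ and $D_{k,n}$ be the times at which shadow customer $(k,n)$ first enters service and departs. Either time may be infinite.

**Lemma 4.** *Fix $\kappa\ge1$ and $\delta\ge0$. Let*
$$\nu_k=\sup\{n:S_{k,j}\le\kappa t_{k,j}+\delta\text{ for all }j\le n\}.$$
*Then $\nu_k\ge b$, and*
$$V_b(\boldsymbol 0)\ge\mathbb E\sum_k\Theta_k\sum_{n\le\nu_k}e^{-\kappa D_{k,n}-\delta}.$$

Abandoning a class is expensive when its shadow arrivals are unusually dense. A policy may seek out exactly these classes, so we must bound the reward earned on rare events. Define
$$u_k=\frac{m_k\lambda_k\mu_k}{1+\max\{\lambda_k,\mu_k\}}.$$

**Lemma 5.** *Suppose that the system starts empty and $\min\{K,1+\rho\}\le N$.*

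*(i) $\sum_ku_k\le32N\,V_1(\boldsymbol 0)$.*

*(ii) Let $B$ be an event determined by the class-$k$ interarrival times other than the first, and by variables independent of the system. If $\mathbb P(B)\le\eta\le1$, then under every policy*
$$\mathbb E\Big[\mathbf 1_B\Theta_k\sum_ne^{-D_{k,n}}\Big]\le u_k\,\eta\,\big(3+\ln(1/\eta)\big).$$

**Theorem 1.** *As $x=(\ln N)/b\to\infty$, uniformly in $N$ and $b$,*
$$\Gamma(N,b)=(1+o(1))\frac{x}{\ln x}.$$
*In particular, $\Gamma(N,1)=(1+o(1))\ln N/\ln\ln N$. The lower bound holds for $V^W(\boldsymbol 0)/V_b(\boldsymbol 0)$ in systems $\mathcal S(N,\lambda,\mu,p)$.*

Hence neither a better policy nor a richer prior can increase the largest advantage of the Whittle index policy, to leading order.

### 4.3 The Depth Needed for Near-Optimality

When $b$ is much larger than $\ln N$, a slightly slowed shadow rarely asks for a missing customer. To bound the cost of slowing down, we must show that optimal reward cannot be concentrated at late times. We do this through a static relaxation.

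Let $P_k(s)=\max\{n:X_{k,1}+\dots+X_{k,n}\le s\}$. This is a Poisson process on the *service clock* of class $k$. A *plan* for class $k$ is a stopping time $\sigma\le1$ on this clock. It may use the completions and rewards of that class and an independent seed. Define
$$g_k(\sigma,n)=\mathbb E\big[\Theta_k\min\{P_k(\sigma),n\}\big],$$
$$H(\boldsymbol n)=\sup\Big\{\sum_kg_k(\sigma_k,n_k):\sum_k\mathbb E\sigma_k\le1\Big\},\qquad\bar H(\boldsymbol q)=\mathbb EH(\boldsymbol Y(1)).$$

**Lemma 6.** *(i) Given plans with $\sum_k\mathbb E\sigma_k\le w$, where $w\ge1$, there is a depth-1 policy $\pi$ such that, for all $\boldsymbol q$,*
$$V^\pi(\boldsymbol q)\ge\frac{1}{e^{3}w}\,\mathbb E\sum_kg_k(\sigma_k,Y_k(1)).$$
*An unrestricted policy attains the same bound when the plans depend on $\boldsymbol Y(1)$. In particular, $\bar H(\boldsymbol q)\le e^3V(\boldsymbol q)$.*

*(ii) Every policy satisfies*
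$$V^\pi(\boldsymbol q)\le7\bar H(\boldsymbol q),\qquad\mathbb E\sum_{k,n}\Theta_kD_{k,n}e^{-D_{k,n}}\le24\bar H(\boldsymbol q).$$

**Theorem 2.** *There are absolute constants $C$ and $N_0$ such that, for $N\ge N_0$ and $\ln N\le b\le N^{1/10}$,*
$$1+\frac1{101}\sqrt{\frac{\ln N}b}\;\le\;\Gamma(N,b)\;\le\;1+C\sqrt{\frac{\ln N}b}.$$
*The lower bound holds for $V^W(\boldsymbol 0)/V_b(\boldsymbol 0)$ in a system $\mathcal S(N,\lambda,\mu,p)$.*

**Corollary 1.** *Let $N\to\infty$ and $b=b(N)$. Then $\Gamma(N,b)$ stays bounded if and only if $\liminf b/\ln N>0$. It tends to 1 if and only if $b/\ln N\to\infty$.*

### 4.4 Unknown Initial Backlog

From an empty start, the manager at least knows the law of the unseen arrivals. We now require one depth-1 policy to perform well from every initial state. Define
$$\Lambda(K)=\sup_{K\text{-class systems}}\ \inf_{\pi\text{ of depth }1}\ \sup_{\boldsymbol q}\frac{V(\boldsymbol q)}{V^\pi(\boldsymbol q)}.$$

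The best way to explore a class depends on its unseen backlog. The next lemma shows that one inexpensive plan works for every backlog, except where service without learning is already adequate. A number $y\in[0,1]$ is identified with the constant plan $\sigma=y$.

**Lemma 7.** *Each class $k$ has a plan $\sigma_k^*$ with $\mathbb E\sigma_k^*\le2/\sqrt K$ such that, for every plan $\sigma$ and every integer $n\ge0$,*
$$g_k(\sigma,n)\le2\sqrt K\,g_k(\mathbb E\sigma,n)+2g_k(\sigma_k^*,n).$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $K$,*
$$c\sqrt K\le\Lambda(K)\le42e^3\sqrt K.$$
*For $K\ge256$, the lower bound holds with $V^W$ in place of $V$, in systems $\mathcal S(K,\lambda,\mu,p)$ of arbitrarily small load.*

## 5. Conclusion

The dependence on queue length discovered by LPW cannot be removed at a bounded multiplicative cost. For policies that see only which queues are nonempty, the worst-case factor is asymptotic to $\ln K/\ln\ln K$ from an empty start and has order $\sqrt K$ under an unknown backlog. The Whittle index policy attains both. From an empty start, seeing slightly more than logarithmically many positions in each queue removes the loss asymptotically.

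Our examples have many classes and highly skewed priors, so they do not predict the gain in a small system. We have not determined the best constants in Theorems 2 and 3.

## Appendix: Proofs

We use the following standard fact. If $Z$ is a random walk or compound Poisson process with nonnegative increments and $Z(0)=0$, then $Z(t)/t$ is a reverse martingale. Doob's inequality gives
$$\mathbb P\Big(\sup_{t>0}Z(t)/t>y\Big)\le\mathbb EZ(1)/y.\tag{3}$$

### Proof of Lemma 1

Let $\tau_k(t)$ be the service received by class $k$ up to time $t$. A policy that ignores rewards has value $\sum_km_k\mu_k\,\mathbb E\int_0^\infty e^{-t}\tau_k(t)\,dt$. Number the classes in decreasing order of $m_k\mu_k$. For each $j$, the policy $\pi^0$ serves one of the first $j$ classes whenever possible. It therefore maximizes $\sum_{k\le j}\tau_k(t)$ on every sample path. Summation by parts completes the proof. □

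### Proof of Lemma 2

*The priorities.* By (2), a nonempty class known to be good has index $\mu/p$, and a class known to be bad has index 0. A nonempty untested class has an index strictly between these values. Arrivals do not lower that index. The optimal stopping time is therefore the first completion if the class is bad, and the end of the busy period if it is good.

Let $z\in(0,1)$ be the expected discount factor over a busy period started by one customer. An untested class with $q\ge1$ customers has index
$$\frac{\mu(1-z^q)}{p(1-z^q)+(1-p)/(1+\mu)},$$
which is strictly increasing in $q$. So the policy serves classes known to be good first, and otherwise serves a longest nonempty untested queue if there is one.

*The value of a test.* Let $\psi(n)$ be one plus the expected discounted number of departures from an $M/M/1$ queue that starts with $n-1$ customers. Set $\psi(0)=0$. The function $\psi$ is nondecreasing.

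Each initial customer has mean sojourn time at most $n/\mu$. A customer arriving at time $s$ has mean sojourn time at most $(n+\lambda s)/\mu$. Using $e^{-y}\ge1-y$, we obtain for $n\ge1$
$$\psi(n)\ge n-\frac{n^2}\mu+\int_0^\infty\lambda e^{-s}\Big(1-\frac{n+\lambda s}\mu\Big)ds\ge n+\lambda-\frac{(n+\lambda)^2}\mu.\tag{4}$$

Let $\mathbb E^0$ denote expectation given that all classes are bad. In (1), keep the class-$k$ term only on the event that $k$ is the sole good class. On this event the system evolves as under $\mathbb E^0$ until $D_{k,1}$, and class $k$ has top priority afterwards. Hence
$$\mathbb EV^W(\boldsymbol q)\ge(1-p)^{K-1}\,\mathbb E^0\sum_ke^{-D_{k,1}}\psi(Y_k(D_{k,1}))=(1-p)^{K-1}\mu\int_0^\infty e^{-t}\,\mathbb E^0\psi(M(t))\,dt,$$
where $M(t)$ is the longest untested queue length, or 0 if there is none.

*Long untested queues remain.* The number of classes with $Y_k(t)\ge n(t)$ is binomial with mean $a=K\,\mathbb P(Y_1(t)\ge n(t))$. By Chebyshev's inequality it exceeds $a/2$ with probability at least $1-4/a$. The number of classes tested by time $t$ has mean at most $\mu t$. It is therefore below $a/2$ with probability at least $1-2\mu t/a$. Thus $\mathbb P^0(M(t)\ge n(t))\ge1-\zeta(t)$, and (4) gives the claim. □

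### Proof of Lemma 3

Write $D_k=D_{k,1}$. No class-$k$ customer leaves before $D_k$ or before arriving, so
$$\sum_ne^{-D_{k,n}}\le e^{-D_k}Y_k(D_k)+\sum_{n:S_{k,n}>D_k}e^{-S_{k,n}}.$$
The right side is independent of $\Theta_k$, which has mean 1. Since $D_k$ is a stopping time, the expected reward is at most
$$\sum_k\mathbb E\big[e^{-D_k}(Y_k(D_k)+\lambda)\big].\tag{5}$$

(i) Before $D_k$, the policy sees class $k$'s arrivals only through $\min\{A_k,b\}$. Hence $D_k$ does not depend on the class-$k$ gaps after $S_{k,b}$. Averaging over those gaps replaces $A_k(D_k)$ by $b+\lambda(D_k-S_{k,b})$ when $D_k\ge S_{k,b}$, and leaves it unchanged otherwise. In both cases the result is at most $\lambda D_k+\xi$, where
$$\xi=\max_k\max_{0\le n\le b}(n-\lambda S_{k,n}),\qquad S_{k,0}=0.$$
Given all arrivals, completions occur with intensity at most $\mu$. So (5) is at most
$$\mu\,\mathbb E\int_0^\infty e^{-t}(\lambda t+\lambda+\xi)\,dt=\mu(2\lambda+\mathbb E\xi).$$

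Clearly $0\le\xi\le b$. For a unit exponential variable $X$ and $\vartheta\ge0$, we have $\mathbb Ee^{\vartheta(1-X)}=e^\vartheta/(1+\vartheta)\le e^{\vartheta^2/2}$. Doob's inequality and a union bound give $\mathbb P(\xi\ge y)\le Ke^{-y^2/(2b)}$. Integration gives $\mathbb E\xi^2\le2b(1+\ln K)$, which proves (i).

(ii) Queue $k$ is nonempty until $D_k$, so $D_k$ is independent of $(q_k,A_k)$. Replace $Y_k(D_k)$ in (5) by $\mathbb Eq_1+\lambda D_k$ and apply the same intensity bound. □

### Proof of Lemma 4

For $j\le b$ we have $S_{k,j}=T_{k,j}\le t_{k,j}$, so $\nu_k\ge b$. We construct a depth-$b$ policy that attains the bound.

*Timing.* Let $0=\tau_0<\tau_1<\cdots$ be the successive shadow times of arrivals, departures and switches. The manager simulates $[\tau_i,\tau_{i+1}]$ during a real interval of equal length starting at $\kappa\tau_i+\delta$. The server then idles until $\kappa\tau_{i+1}+\delta$. Thus shadow time $t$ is simulated at a real time in $[t,\kappa t+\delta]$.

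*Arrivals.* The first $b$ real arrivals of class $k$ are the first $b$ upward jumps of $\min\{Q_k,b\}$. The manager therefore sees them no later than the simulation needs them. Later shadow gaps come from the random seed.

*Service.* Initially every class is *linked*. Suppose that the shadow first starts customer $n$ of a linked class $k$. Exactly $n-1$ real customers of that class have left. The real queue is therefore nonempty precisely when $S_{k,n}\le\kappa t_{k,n}+\delta$.

- If it is nonempty, the manager serves real customer $n$ whenever the shadow serves its copy. The real completion and reward are reported to the shadow.
- If it is empty, the class is permanently unlinked. The manager draws a parameter from the posterior given $R_{k,1},\dots,R_{k,n-1}$. All remaining shadow rewards of the class are generated from this parameter, with fresh exponential service requirements.

*The law of the simulation.* Condition on the history at an unlinking and on all arrival times. The substituted sequences have the same law as the unused true sequences. Both are conditionally independent of the other classes. Applying this at each of the at most $K$ unlinkings shows that the shadow history and the real arrivals have the joint law specified before the lemma.

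The real discounted reward is at least $\sum_k\sum_{n\le\nu_k}R_{k,n}e^{-\kappa D_{k,n}-\delta}$, which is a function of these objects. The event $\{n\le\nu_k\}$ and the time $D_{k,n}$ are determined without $R_{k,n},R_{k,n+1},\dots$. We may therefore replace $R_{k,n}$ by $\Theta_k$ as in (1). □

### Proof of Lemma 5

We omit the subscript $k$.

(i) Let $\hat D_n$ be the departure times when class $k$ has the server to itself. Then $\hat D_n\le S_n+X_1+\dots+X_n$. For $a>0$,
$$\mathbb E\sum_ne^{-a\hat D_n}\ge\sum_{n\ge1}\Big(\frac{\lambda\mu}{(a+\lambda)(a+\mu)}\Big)^n=\frac{\lambda\mu}{a(a+\lambda+\mu)}.\tag{6}$$
Taking $a=1$ gives $V_1(\boldsymbol 0)\ge u_k/2$. Hence $\sum_ku_k\le2KV_1(\boldsymbol 0)$.

Next, keep each class independently with probability $1/(4(1+\rho))$. Serve only kept classes, in a fixed priority order. Suppose that $k$ is kept, and let $J(t)$ be the work brought by the other kept classes up to time $t$. Apply (3) given the kept set and then average. With probability at least $1/2$, we have $J(t)\le t/2$ for all $t$. This event is independent of class $k$.

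Let $S_n\le t<D_n$, and let $j$ be the first customer of the class-$k$ busy period containing customer $n$. The server is busy throughout $[S_j,t]$, so
$$t\le S_j+X_j+\dots+X_n+J(t)\le\hat D_n+J(t).$$
On the event above, $D_n\le2\hat D_n$ for every $n$. By (6) with $a=2$, class $k$ then earns at least $u_k/4$ in conditional expectation. Thus $V_1(\boldsymbol 0)\ge\sum_ku_k/(32(1+\rho))$. The two bounds prove (i).

(ii) Assume $\mathbb P(B)>0$. Put $\alpha=\lambda/(1+\lambda)$, $\beta=\mu/(1+\mu)$ and $Z=\sum_{n\ge2}e^{-(S_n-S_1)}$. We have both $D_n\ge S_1+X_1+\dots+X_n$ and $D_n\ge S_n+X_n$. These bound the expectation in (ii), respectively, by
$$m\alpha\beta(1+\mu)\,\mathbb P(B)\qquad\text{and}\qquad m\alpha\beta\,\mathbb E[\mathbf 1_B(1+Z)].$$
Campbell's formula and the inequality $e^y-1\le2y$ on $[0,1]$ give $\mathbb Ee^{Z/(1+\lambda)}\le e^2$. By Jensen's inequality,
$$\mathbb E[Z\mid B]\le(1+\lambda)\big(2+\ln(1/\mathbb P(B))\big).$$
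Finally, $m\alpha\beta(1+\min\{\lambda,\mu\})=u_k$, and $\eta(3+\ln(1/\eta))$ is increasing on $(0,1]$. □

### Proof of Theorem 1

Fix $\varepsilon\in(0,1/2)$ and let $x$ be large in terms of $\varepsilon$. Note that $N\ge e^x$.

*Lower bound.* Take
$$K=N,\quad\lambda=\varepsilon b,\quad n=\Big\lfloor(1-\varepsilon)\frac{bx}{\ln x}\Big\rfloor,\quad\mu=n^2,\quad p=\frac\varepsilon K.$$
For $t\ge\varepsilon$,
$$\mathbb P(A_1(t)\ge n)\ge\mathbb P(A_1(\varepsilon)=n)\ge e^{-\varepsilon^2b}(\varepsilon^2b/n)^n.$$
The negative logarithm of the right side is at most
$$\frac{\ln K}x+(1-\varepsilon)\ln K\,\frac{\ln(x/\varepsilon^2)}{\ln x}\le(1-\varepsilon/2)\ln K.$$
Hence $K\,\mathbb P(A_1(t)\ge n)\ge K^{\varepsilon/2}$. Since $\mu\le(\ln K)^2$, we have $\zeta(t)\to0$ uniformly on $I=[\varepsilon,1/\varepsilon]$. Also $\lambda\le n$, so $(n+\lambda)^2/\mu\le4$. Lemmas 2 and 3(i) give
$$\frac{V^W(\boldsymbol 0)}{V_b(\boldsymbol 0)}\ge(1-o(1))\frac{(1-\varepsilon)(e^{-\varepsilon}-e^{-1/\varepsilon})}{1+2\varepsilon}\cdot\frac nb.$$
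Let $x\to\infty$ and then $\varepsilon\to0$.

*Upper bound.* Apply Lemma 4 to an arbitrary policy $\pi$, with $\kappa=1$ and $\delta=\varepsilon$. Set
$$\vartheta=(1-\varepsilon)\ln x\ge1,\qquad h=e^\vartheta=x^{1-\varepsilon},\qquad a=\frac{(1+\varepsilon)\ln N}\vartheta.$$
Fix a class and omit its subscript. Let $A'(s)$ and $F'(s)$ count the real and shadow arrivals in $(S_b,S_b+s]$. Define
$$G=\{1+A'(s)\ge\varepsilon\lambda s\text{ for all }s\ge0\},\qquad B=\{F'(s)>a+h\lambda s\text{ for some }s\ge0\}.$$

If $G$ fails, then for some $j$ the $j$th point of $A'$ occurs after $j/(\varepsilon\lambda)$. So (3) gives $\mathbb P(G)\ge1-\varepsilon$. Moreover, $G$ is independent of the shadow system, including $\Theta$ and $B$. The process $\exp(\vartheta(F'(s)-h\lambda s))$ is a supermartingale because $e^\vartheta-1\le\vartheta h$. Hence $\mathbb P(B)\le e^{-\vartheta a}=N^{-1-\varepsilon}$.

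We claim that on $G\cap B^c$,
$$\sum_ne^{-D_n}\le L\sum_{n\le\nu}e^{-D_n},\qquad L=2+\frac ab+\frac h{\varepsilon^2}.\tag{7}$$
This is trivial if $\nu=\infty$. Otherwise let $t^*=t_{\nu+1}$. Then $S_b\le t^*<\infty$ and $S_{\nu+1}>t^*+\varepsilon$. On $G$ it follows that
$$\nu\ge A(t^*+\varepsilon)\ge\max\{b,\ \varepsilon^2\lambda(t^*-S_b+1)\}.$$
The first $\nu$ shadow customers leave by $t^*$, so $\sum_{n\le\nu}e^{-D_n}\ge\nu e^{-t^*}$. On $B^c$, the remaining customers satisfy
$$\begin{aligned}\sum_{n>\nu}e^{-D_n}&\le\sum_ne^{-\max\{t^*,T_n\}}=\int_{t^*}^\infty e^{-t}\big(b+F'(t-S_b)\big)\,dt\\&\le e^{-t^*}\big[b+a+h\lambda(t^*-S_b+1)\big]\le(L-1)\nu e^{-t^*}.\end{aligned}$$
This proves (7).

Multiply (7) by $\Theta\mathbf 1_{G\cap B^c}$, take expectations using the independence of $G$, and sum over classes. Lemma 4, Lemma 5 and $V_1\le V_b$ yield
$$V_b(\boldsymbol 0)\ge\frac{e^{-\varepsilon}(1-\varepsilon)}L\Big[V^\pi(\boldsymbol 0)-32N^{-\varepsilon}(3+2\ln N)V_b(\boldsymbol 0)\Big].$$
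Therefore
$$\Gamma(N,b)\le\frac{e^\varepsilon}{1-\varepsilon}\Big(2+\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac x{\ln x}+\frac{x^{1-\varepsilon}}{\varepsilon^2}\Big)+32N^{-\varepsilon}(3+2\ln N).$$
Divide by $x/\ln x$, let $x\to\infty$, and then let $\varepsilon\to0$. □

### Proof of Lemma 6

(i) Idle until time 1. Select each class independently with probability $1/w$, and visit the selected classes in a fixed order. Serve class $k$ until its plan stops or its queue is empty. This policy has depth 1.

A selected class $k$ completes at least $\min\{P_k(\sigma_k),Y_k(1)\}$ services by time $2+Z_k$, where $Z_k$ is the sum of $\sigma_j$ over the other selected classes. Given $\boldsymbol Y(1)$, the variable $Z_k$ is independent of class $k$ and has mean at most 1. Jensen's inequality gives $\mathbb E[e^{-2-Z_k}\mid\boldsymbol Y(1)]\ge e^{-3}$, and (1) proves the bound. The argument is conditional on $\boldsymbol Y(1)$, so it also covers plans chosen after observing $\boldsymbol Y(1)$.

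(ii) Let $U(t)=\mathbb E\sum_{k,n}\Theta_k\mathbf 1\{D_{k,n}\le t\}$. We first prove
$$U(t)\le t^3\bar H(\boldsymbol q)\qquad\text{for }t\ge1.\tag{8}$$
Condition on the arrivals in $[0,t]$, and write $\mathbb E'$ for the conditional expectation. Let $\tau_k$ be the service received by class $k$ up to time $t$. Treat the policy's seed and the other classes' variables as a seed for class $k$. Then $\tau_k$ is a stopping time on the service clock of class $k$.

Let $\sigma_k$ equal $\min\{\tau_k,1\}$ with probability $1/t$ and 0 otherwise. Each plan uses its own independent copy of the seed. Since $\sum_k\tau_k\le t$, the expected durations of these plans sum to at most 1.

Retain all initial customers, and retain each arrival in $[0,t]$ independently with probability $1/t$. Unconditionally, the vector $\boldsymbol n$ of retained counts has the law of $\boldsymbol Y(1)$. For each integer $y\le Y_k(t)$, counting the retained customers among the first $y$ gives $\mathbb E'\min\{y,n_k\}\ge y/t$. Since $P_k(\tau_k)\le Y_k(t)$,
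$$\begin{aligned}\mathbb E'H(\boldsymbol n)&\ge t^{-2}\sum_k\mathbb E'\big[\Theta_kP_k(\min\{\tau_k,1\})\big]=t^{-2}\sum_k\mu_k\mathbb E'\big[\Theta_k\min\{\tau_k,1\}\big]\\&\ge t^{-3}\sum_k\mu_k\mathbb E'[\Theta_k\tau_k]=t^{-3}\sum_k\mathbb E'[\Theta_kP_k(\tau_k)].\end{aligned}$$
Both equalities follow from optional stopping, because $P_k$ remains Poisson when $\theta_k$ and all rewards are revealed in advance. Averaging over the arrivals proves (8).

Since $U$ is nondecreasing,
$$V^\pi(\boldsymbol q)=\int_0^\infty e^{-t}U(t)\,dt\le\bar H(\boldsymbol q)\int_0^\infty e^{-t}(1+t^3)\,dt=7\bar H(\boldsymbol q).$$
The identity $de^{-d}=\int_d^\infty(t-1)e^{-t}dt$ shows that the second expectation in (ii) equals $\int_0^\infty(t-1)e^{-t}U(t)\,dt$. This is at most $\bar H(\boldsymbol q)\int_1^\infty t^4e^{-t}dt\le24\bar H(\boldsymbol q)$. □

### Proof of Theorem 2

*Lower bound.* Take $K=N$, $\lambda=100b$, $\mu=K^{1/3}$ and $p=K^{-2}$. On $I=[1/\lambda,\ln K]$, let
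$$n(t)=\Big\lceil\lambda t+\tfrac12\sqrt{\lambda t\ln K}\Big\rceil.$$
For large $K$ we have $n(t)+\lambda\le K^{1/8}$ on $I$.

Write $y=\lambda t\ge1$ and $n=n(t)\ge y$. We use $n!\le e\sqrt n(n/e)^n$ and $n\ln(n/y)-n+y\le(n-y)^2/(2y)$. These give
$$\mathbb P(A_1(t)=n)\ge\frac{e^{-(n-y)^2/(2y)}}{e\sqrt n}\ge\frac{K^{-1/4}}{e^2\sqrt n}\ge K^{-1/3}$$
for large $K$. Hence $\zeta(t)\le K^{-1/4}$ on $I$, and Lemma 2 gives
$$\frac{V^W(\boldsymbol 0)}\mu\ge\int_Ie^{-t}\Big(\lambda t+\lambda+\tfrac12\sqrt{\lambda t\ln K}-2\Big)dt=2\lambda+\frac{\sqrt\pi}4\sqrt{\lambda\ln K}-O(1).$$
The integral outside $I$ is $O(1)$ because $\ln K\le\lambda\le100K^{1/10}$.

Since $10\sqrt\pi/4>4$, we obtain $V^W(\boldsymbol 0)\ge\mu b(200+4\sqrt x)$ for large $K$. Lemma 3(i) gives $V_b(\boldsymbol 0)\le\mu b(200+2\sqrt x)$. As $x\le1$, the ratio is at least $1+\sqrt x/101$.

*Upper bound.* First suppose $x\le1/36$. Set $\varepsilon=3\sqrt x\le1/2$. Apply Lemma 4 with $\delta=0$ and $\kappa=(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Let $B_k$ be the event that, for some $n>b$,
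$$\lambda_k(S_{k,n}-S_{k,1})>(1+\varepsilon)(n-1)\quad\text{or}\quad\lambda_k(T_{k,n}-S_{k,1})<(1-\varepsilon)(n-1).$$
Let $\bar X_j$ be the mean of $j$ independent unit exponential variables. Doob's inequality for the reverse submartingale $e^{\vartheta b\bar X_j}$, $j\ge b$, extends the Chernoff bound at $j=b$ to all $j\ge b$ simultaneously. Thus
$$\mathbb P(B_k)\le2e^{-b\varepsilon^2/3}=2N^{-3}\le N^{-2}.$$

Outside $B_k$ we have $S_{k,n}\le\kappa T_{k,n}\le\kappa t_{k,n}$ for every $n$, so $\nu_k=\infty$. Use $e^{-\kappa d}\ge e^{-d}-(\kappa-1)de^{-d}$ together with Lemmas 4, 5 and 6. For every policy $\pi$,
$$V_b(\boldsymbol 0)\ge V^\pi(\boldsymbol 0)-\Big[96e^3\varepsilon+\frac{32(3+2\ln N)}N\Big]V(\boldsymbol 0).$$
Since $b\le N^{1/10}$, we have $\sqrt x\ge N^{-1/20}$, so the bracket is $O(\sqrt x)$. This proves the upper bound for $x\le x_1$, where $x_1>0$ is an absolute constant.

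It remains to treat $x_1<x\le1$. Choose an absolute constant $x_0\ge e$ such that Theorem 1 gives $\Gamma\le2x/\ln x$ whenever $x\ge x_0$. Monotonicity in $N$ shows that
$$\Gamma(N,b)\le\Gamma(\lceil e^{x_0b}\rceil,b)\le2(x_0+1)\qquad\text{whenever }x\le x_0.\tag{9}$$
Increasing $C$ completes the proof. □

### Proof of Corollary 1

The first statement follows from Theorem 1 and (9).

If $b/\ln N\to\infty$, then $\Gamma(N,b)\le\Gamma(N,\min\{b,\lfloor N^{1/10}\rfloor\})\to1$ by Theorem 2. Otherwise $b\le M\ln N$ along a subsequence, for some $M\ge1$. Along that subsequence $\Gamma(N,b)\ge\Gamma(N,\lceil M\ln N\rceil)$, which Theorem 2 bounds away from 1. □

### Proof of Lemma 7

We omit the subscript $k$. For each integer $j\ge0$, let $n_j$ be the least $n$ for which some plan $\sigma$ satisfies
$$\mathbb E\sigma\le2^{-j}/\sqrt K\qquad\text{and}\qquad g(\sigma,n)\ge2^{-j-1}m\mu.$$
Let $\sigma_j$ be such a plan for $n_j$. If no such $n$ exists, let $\sigma_j=0$. Then $\sigma^*=\sup_j\sigma_j$ is a plan, and $\mathbb E\sigma^*\le\sum_j\mathbb E\sigma_j\le2/\sqrt K$.

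Fix a plan $\sigma$ and $n\ge1$; the case $n=0$ is trivial. Put $y=\mathbb E\sigma$ and $\hat g=g(\sigma,n)$. Since $\sigma\le1$ and $\Theta$ is independent of $P$, we have $\hat g\le m\min\{\mu,n\}$.

*Case 1: $\hat g\le\sqrt K\,m\mu y$.* Then $\hat g\le\sqrt K\,m\min\{\mu y,n\}$. Split $[0,y]$ into $n$ equal intervals and count those containing a point of $P$. This gives
$$g(y,n)\ge mn(1-e^{-\mu y/n})\ge\tfrac12m\min\{\mu y,n\}.$$
Hence $\hat g\le2\sqrt K\,g(y,n)$.

*Case 2: $\hat g>\sqrt K\,m\mu y$.* Choose $j\ge0$ with $2^{-j-1}<\hat g/(m\mu)\le2^{-j}$. Then $y<2^{-j}/\sqrt K$, so $n_j$ exists and $n_j\le n$. The function $g$ is nondecreasing in both arguments. Therefore
$$g(\sigma^*,n)\ge g(\sigma_j,n_j)\ge2^{-j-1}m\mu\ge\hat g/2.\qquad\square$$

### Proof of Theorem 3

*Upper bound.* Let $H^0$ be defined as $H$, but using constant plans only. By Lemma 7,
$$H(\boldsymbol n)\le2\sqrt K\,H^0(\boldsymbol n)+2\sum_kg_k(\sigma_k^*,n_k).$$
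With constant plans, the unrestricted policy in Lemma 6(i) ignores rewards. Lemma 1 then gives $\mathbb EH^0(\boldsymbol Y(1))\le e^3V^{\pi^0}(\boldsymbol q)$.

Let $\pi^1$ be the depth-1 policy of Lemma 6(i) for the plans $\sigma_k^*$, with $w=2\sqrt K$. We obtain
$$\bar H(\boldsymbol q)\le2e^3\sqrt K\,V^{\pi^0}(\boldsymbol q)+4e^3\sqrt K\,V^{\pi^1}(\boldsymbol q).$$
Let $\pi$ follow $\pi^0$ with probability $1/3$ and $\pi^1$ otherwise. This policy has depth 1 and does not depend on $\boldsymbol q$. By Lemma 6(ii),
$$V(\boldsymbol q)\le7\bar H(\boldsymbol q)\le42e^3\sqrt K\,V^\pi(\boldsymbol q).$$

*Lower bound.* Since $\Lambda(K)\ge1$, we may assume $K\ge256$. Take $\ell=\lfloor\sqrt K\rfloor$, $\mu=4\ell$, $p=1/(2K)$ and any $\lambda\in(0,1]$. Independently for each class, let $q_k=\ell$ with probability $1/\ell$ and $q_k=1$ otherwise. Then $\mathbb Eq_1\le2$. Lemma 3(ii) gives $\mathbb EV^\pi(\boldsymbol q)\le4\mu$ for every depth-1 policy $\pi$.

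Apply Lemma 2 with $n(t)=\ell$ and $I=[0,1/32]$. We have $K\,\mathbb P(Y_1(t)\ge\ell)\ge\ell$, so $\zeta(t)\le4/\ell+8t\le1/2$. Also $(1-p)^{K-1}\ge1/2$ and $\ell+\lambda-(\ell+\lambda)^2/\mu\ge\ell/2$. Hence
$$\mathbb EV^W(\boldsymbol q)\ge\tfrac18(1-e^{-1/32})\,\mu\ell.$$
For every depth-1 policy $\pi$, some $\boldsymbol q\in\{1,\ell\}^K$ therefore satisfies
$$V^W(\boldsymbol q)\ge\tfrac1{32}(1-e^{-1/32})\,\ell\,V^\pi(\boldsymbol q).$$
The load $K\lambda/\mu$ can be made arbitrarily small by decreasing $\lambda$. □
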